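# On Nearly Rigid Geometric Alignment in Low Doubling Dimension: A Tight Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric alignment asks for a rigid transformation that minimizes the Earth Mover's Distance between two weighted point sets. Ding and Ye showed that patterns of low doubling dimension can be compressed before they are aligned. Their guarantee has an additive error proportional to the squared diameter, and it assumes that the compressed instance can be solved. We give an approximation scheme with no additive error, in arbitrary ambient dimension. It transports all but an $\epsilon$ fraction of the required mass, preserves every distance among the transported points up to a factor $1\pm\epsilon$, and costs at most $1+\epsilon$ times the best rigid alignment. For $n$ points of intrinsic dimension $\rho>1$ and fixed $\epsilon$, its running time is a polynomial times $2^{O((\log n)^{\rho-1})}$. We prove that the exponent $\rho-1$ is optimal under the Exponential Time Hypothesis, so that polynomial time is possible exactly up to intrinsic dimension two. We also show that every constant factor becomes NP-hard if the outliers, the distortion, or the dimension assumption is removed.

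## 1 Introduction

To align two geometric patterns is to move one of them rigidly until it is as close as possible to the other. When closeness is measured by the Earth Mover's Distance (EMD), the motion and the correspondence have to be found together (Cohen and Guibas 1999). High dimensional instances arise in matching word embeddings across languages (Zhang et al. 2017; Grave, Joulin, and Berthet 2019) and in comparing protein interaction networks (Liu et al. 2017).

Ding and Ye (2019) proposed to exploit the low doubling dimension of such data. They replace each pattern by $(2/\epsilon)^\rho$ cluster centers and show that this costs an additive error $O(\epsilon\Delta^2)$, where $\Delta$ is the diameter. If the patterns match well, this error can be far larger than the optimum. Moreover, the compressed instance is solved by local search, which has no global guarantee. The underlying question, stated explicitly by Ding, Liu, and Ye (2022), is whether a reasonable assumption on the data permits an efficient algorithm for high dimensional alignment.

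We answer this question for *nearly rigid* alignment. The benchmark is still the best rigid transformation, but the algorithm may distort distances by a factor $1\pm\epsilon$ and leave out an $\epsilon$ fraction of the mass.

**(1)** A purely multiplicative $(1+\epsilon)$-approximation can be computed in time $2^{O((\log n)^{\rho-1})}$ times a polynomial (Theorems 1 and 2). This is polynomial for $\rho\le 2$ and quasi-polynomial for every fixed $\rho$.

**(2)** For $\rho>2$, the exponent $\rho-1$ cannot be lowered under the Exponential Time Hypothesis (ETH). This holds for every constant approximation factor, even for unweighted patterns of equal size (Theorem 3).

**(3)** Distortion, outliers, and low intrinsic dimension are all needed. With any two of them, every constant factor is NP-hard (Theorem 3).

Sections 1.1 and 1.2 give the definitions and the background. Section 2 presents the algorithm, Section 3 bounds its running time, and Section 4 proves the lower bounds.

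### 1.1 Preliminaries

Let $A,B\subset\mathbb R^d$ be finite sets with nonnegative weights of totals $W_A,W_B$, and let $n=\max\{|A|,|B|\}\ge2$. Let $\Delta$ and $\delta_{\min}$ be the largest and smallest distances between distinct points of the same pattern, and let $\Phi=\Delta/\delta_{\min}$. Logarithms are binary.

**Definition 1 (Flow and Cost).** A flow $F=\{f_{ab}\}$ assigns nonnegative numbers to $A\times B$ so that the total at each point is at most its weight. Its *value* is $|F|=\sum f_{ab}$. Its *edges* are the pairs with $f_{ab}>0$, and $B_F$ is the set of their endpoints in $B$. For a map $\mathcal T:B_F\to\mathbb R^d$, the *length* of an edge is $\|a-\mathcal T(b)\|$, and
$$\mathrm{cost}(\mathcal T,F)=\sum f_{ab}\|a-\mathcal T(b)\|^2 .$$

**Definition 2 (Geometric Alignment).** Given $0<M\le\min\{W_A,W_B\}$, let $\mathrm{OPT}$ be the minimum of $\mathrm{cost}(\mathcal T,F)/M$ over all rigid transformations (isometries) $\mathcal T$ of $\mathbb R^d$ and all flows of value $M$.

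The case $M=\min\{W_A,W_B\}$ is the problem of Ding and Ye. Smaller values of $M$ give the fractional version of Ding, Liu, and Ye, up to normalization.

**Definition 3 (Nearly Rigid Alignment).** A map $\mathcal T$ is *$\epsilon$-rigid* if
$$(1-\epsilon)\|b-b'\|\le\|\mathcal T(b)-\mathcal T(b')\|\le(1+\epsilon)\|b-b'\|$$
for all $b,b'$ in its domain. A *$(c,\epsilon)$-alignment* is a flow $F$ with $|F|\ge(1-\epsilon)M$, together with an $\epsilon$-rigid map $\mathcal T:B_F\to\mathbb R^d$, such that $\mathrm{cost}(\mathcal T,F)/|F|\le c\cdot\mathrm{OPT}$.

**Definition 4 (Intrinsic Dimension).** A set is *$(C,\rho)$-homogeneous* if, for all $0<r\le R$, each subset with diameter at most $R$ and pairwise distances greater than $r$ has at most $C(R/r)^\rho$ points.

This is the form of the doubling condition due to Assouad (1983). A set of doubling dimension $\rho$, in which every ball is covered by $2^\rho$ balls of half the radius, is $(4^\rho,\rho)$-homogeneous. Conversely, a homogeneous set has bounded doubling dimension. Keeping $C$ separate from $\rho$ allows sharp exponents. For example, subsets of a fixed compact smooth surface have $\rho=2$.

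On such sets, a nearly rigid map is close to a rigid one at every location and every scale. The following is proved in the Appendix.

**Proposition 1.** *If $\mathcal T$ is $\epsilon$-rigid, $\epsilon<1$, on a $(C,\rho)$-homogeneous set $S$ of diameter $s$, then some rigid transformation is within $O_{C,\rho}(\epsilon^{1/(2\rho+2)})\,s$ of $\mathcal T$ on all of $S$.*

In running times we count arithmetic operations and, like Ding and Ye, treat the singular value decomposition as exact.

### 1.2 Existing Results and Our Approach

Multiplicative guarantees for alignment are known in fixed ambient dimension (Klein and Veltkamp 2005; Cabello et al. 2008; Ding and Xu 2017). Their approximation ratios or running times grow exponentially with $d$. Low doubling dimension does not reduce the problem to this case, because a doubling subset of Hilbert space need not have a bi-Lipschitz embedding into any finite dimensional space (OpenAI 2026).

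The closest earlier result is by Allair and Vigneron (2020), who were also motivated by Ding and Ye. They match a $k$-point doubling metric into a larger one, with a factor $1+\epsilon$ of slack in the distortion. They keep every point, but they have no transportation cost, and their running time contains a factor $2^{O(k^2\log k)}$.

Our algorithm cuts $B$ into well separated pieces whose diameter is a large constant times $\sqrt{\mathrm{OPT}}$. On one piece, the additive error of the Ding–Ye compression is only a small multiple of $\mathrm{OPT}$. Each piece receives its own rigid transformation, and a dynamic program makes these agree at all larger scales.

Merging coarse matchings of separated parts follows Allair and Vigneron. Random cuts with portals come from Arora (1998) and Talwar (2004). Deleting a few points to open gaps of relative width $\epsilon/\log n$ is the idea of Ramsey partitions (Mendel and Naor 2007). To reach the exponent $\rho-1$, we record matches only near the cuts, spend a constant number of bits on each, and steer new cuts away from places where old ones are crowded.

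The lower bound encodes linear equations by sign changes, in the spirit of Cai, Fürer, and Immerman (1992). The equations are wired through a fractal related to the Cantor crossbar of Sidiropoulos, Singhal, and Sridhar (2018). A few outliers can cut the wires of one such gadget, so we repeat it at many scales until the total loss is a constant.

## 2 The Algorithm and Analysis

Fix $C\ge1$, $\rho>1$, and $0<\epsilon\le1/20$, and let $A$ and $B$ be $(C,\rho)$-homogeneous. In Sections 2 and 3, $O(\cdot)$ hides factors depending on these three constants. Put
$$K=\frac{40}{\epsilon},\qquad q=\lfloor16^\rho C\rfloor+1,\qquad \gamma=\frac{\epsilon}{128\,q\log n},\qquad D_0=\frac{1280\,q}{\epsilon^2}.$$
The algorithm tries several units of length. Until Algorithm 1, all distances are measured in one such unit.

**Nets.** For $P\in\{A,B\}$ let $P_{-1}=P$. For $i\ge0$, let $P_i$ be a maximal subset of $P_{i-1}$ with pairwise distances greater than $2^i$. Give each point of $P_{i-1}$ a parent in $P_i$ within distance $2^i$, and write $\pi_i(p)$ for the ancestor of $p$ in $P_i$. Then $\pi_i(p)$ determines $\pi_{i+1}(p)$, and
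$$\|p-\pi_i(p)\|\le2\cdot2^i. \tag{1}$$

**Cutting the pattern.** We build a binary tree of subsets with root $B$. A node $S$ of diameter $\Delta_S\le D_0$ is a leaf. Otherwise, take two points of $S$ at distance $\Delta_S$. The open balls of radius $\Delta_S/2$ around them are disjoint, so one of these balls contains at most $|S|/2$ points of $S$. Call its center $z$. Choose a radius $t\in[\Delta_S/8,\Delta_S/4]$ and put $g=\max\{\gamma\Delta_S,K/2\}\le\Delta_S/8$. The children of $S$ are
$$S_1=\{b\in S:\|b-z\|\le t\},\qquad S_2=\{b\in S:\|b-z\|>t+g\},$$
and the other points of $S$ are *deleted*. Both children are nonempty, so there are at most $n$ leaves.

The *portals* of this cut are the elements of
$$\Pi_S=\Big\{(i,\pi_i(b)):\ b\in S,\ \ i\ge0,\ \ \tfrac{\gamma\Delta_S}{K}\le2^i\le\Delta_S,\ \ \big|\|b-z\|-t\big|\le K2^i\Big\}.$$
A node *inherits* the portals of all its proper ancestors.

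**Lemma 1.** *Along any downward path, the diameter at least halves in every $q$ steps.*

*Proof.* Suppose that $q$ steps from $S$ end at a node of diameter greater than $\Delta_S/2$. A step to a first child halves the diameter, so all the steps go to second children. The $q$ centers are then pairwise more than $\Delta_S/16$ apart, which contradicts Definition 4. ∎

**Lemma 2.** *The radii can be chosen at random, in polynomial time, so that the following hold.*

*(a) Every node $S$ inherits $O((\log n)^{\rho-1})$ portals $(i,x)$ with $x\in\pi_i(S)$ and $2^i\le\Delta_S$.*

*(b) Every point of $B$ is deleted with probability at most $\epsilon$.*

*Proof.* First let $t$ be uniform. For $2^i\le\Delta_S$, the set $\pi_i(S)$ has at most $C(5\Delta_S/2^i)^\rho$ points. By (1), each of them gives a portal with probability at most $16(K+2)2^i/\Delta_S$. Summing the geometric series over $2^i\ge\gamma\Delta_S/K$ gives $\mathbb E|\Pi_S|\le m/4$ for some $m=O((\log n)^{\rho-1})$ independent of $S$.

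Choose a constant $\lambda$ so large that, with $\zeta=1/(64\lambda(K+11))$, we have $\lambda\ge2+q\lceil\log(1/\zeta)\rceil$. Let $\mathrm{load}_S(b,s)$ be the number of portals $(i,x)$ inherited by $S$ with $2^i\le s$ and $\|x-b\|\le3s$. We will maintain
$$\mathrm{load}_S(b,\Delta_S)\le\lambda m\qquad\text{for all } b\in S. \tag{2}$$
By (1), this implies (a).

Call $b\in S$ *crowded* if $\mathrm{load}_S(b,\zeta\Delta_S)>m$. Call a radius $t$ *allowed* if $|\Pi_S|\le m$ and every crowded $b$ satisfies $\big|\|b-z\|-t\big|>(K+5)\zeta\Delta_S$. We choose $t$ uniformly among the allowed radii, which form polynomially many intervals.

*If (2) holds at $S$, then at least half of the radii are allowed.* By Markov's inequality, the first condition excludes at most a quarter of them. For the second, take a maximal set of crowded points that are pairwise more than $6\zeta\Delta_S$ apart. The sets of portals that make them crowded are disjoint, and all are counted by $\mathrm{load}_S(z,\Delta_S)$. So there are at most $\lambda$ such points. The second condition therefore excludes a length of at most $2\lambda(K+11)\zeta\Delta_S=\Delta_S/32$, which is another quarter.

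*If all proper ancestors of $S$ use allowed radii, then (2) holds at $S$.* Fix $b\in S$, put $s=\Delta_S$, and go through the ancestors $S'$ from the root down. Each adds at most $m$ to the load of $(b,s)$. Suppose that $\zeta\Delta_{S'}\ge s$ and that $S'$ adds something. By (1), $b$ is then within $(K+5)s$ of the cutting sphere of $S'$. So $b$ is not crowded in $S'$, and the load before this addition was at most $m$. These ancestors thus contribute at most $2m$ in total. The remaining ones satisfy $s\le\Delta_{S'}<s/\zeta$, and by Lemma 1 there are at most $q\lceil\log(1/\zeta)\rceil$ of them. Hence (2) holds everywhere, by induction on the depth.

For (b), say that a cut of a node containing $b$ *threatens* $b$ if $\|b-z\|\le3\Delta_S/8$. Other cuts cannot delete $b$. Given the earlier choices, a threatening cut deletes $b$ with probability at most
$$16g/\Delta_S\le16\gamma+8K/\Delta_S.$$
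Consider the node containing $b$ that lies $4q$ steps below a threatening cut. It has diameter at most $\Delta_S/16$, so it lies in the open ball of radius $\Delta_S/2$ around $z$ and has at most $|S|/2$ points. Therefore $b$ is threatened at most $4q\log n$ times. Lemma 1 also gives $\sum1/\Delta_S\le2q/D_0$ over the internal nodes of any path. On every outcome, the conditional probabilities thus sum to at most $64q\gamma\log n+16qK/D_0=\epsilon$. ∎

**Aligning a leaf.** Let $\omega=\epsilon M/n$. A *partial solution* on a node $S$ is a pair $(\mathcal T,F)$ such that

- $B_F\subseteq S$, and $|F|\le M$ is a multiple of $\omega$;
- $\mathcal T$ is $\epsilon$-rigid on $B_F$, and every edge has length at most $1$.

The *matches* of a flow at level $i$ form the set $\mu_i(F)=\{(\pi_i(a),\pi_i(b)):f_{ab}>0\}$.

On a leaf $S$ we generate the empty solution. We also do the following for each nonempty $E\subseteq\pi_0(A)\times\pi_0(S)$ whose first coordinates have diameter at most $D_0+6$.

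1. Let $A_E$ be the set of points $a$ such that $\pi_0(a)$ occurs in $E$. Following Ding and Ye, compress $A_E$ and $S$ into clusters of radius at most $\epsilon^2$ by the algorithm of Gonzalez (1985). Let $k$ be the number of pairs of clusters, one from each side, and let $N=\lceil k/\epsilon\rceil$.
2. Enumerate all nonnegative integer weightings of these $k$ pairs with total at most $N$. For each, compute a rigid $\mathcal T$ that minimizes the weighted sum of squared distances between paired centers, by Procrustes analysis (Schönemann 1966).
3. For each such $\mathcal T$ and each multiple of $\omega$ up to $M$, compute a cheapest flow of that value, if one exists. Allow only edges with $b\in S$, $(\pi_0(a),\pi_0(b))\in E$, and length at most $1$.

**Lemma 3.** *Let $S$ be a leaf and let $\mathcal T^*$ be rigid. Let $F^*$ be a flow with $B_{F^*}\subseteq S$ and $|F^*|\le M$ whose edges have length at most $1$ under $\mathcal T^*$. Put $\kappa=\mathrm{cost}(\mathcal T^*,F^*)+9\epsilon^2|F^*|$. Then some generated partial solution satisfies*
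$$\mu_0(F)\subseteq\mu_0(F^*),\qquad \mathrm{cost}(\mathcal T,F)\le\kappa,\qquad(1-\epsilon)|F^*|-\kappa-\omega\le|F|\le|F^*|.$$

*Proof.* We may assume $F^*\ne0$. By (1), the set $E=\mu_0(F^*)$ is enumerated. On each pair of clusters, scale $F^*$ down so that its total there is rounded down to a multiple of $|F^*|/N$. The resulting flow $F^\circ$ has value at least $(1-\epsilon)|F^*|$. Its totals are proportional to one of the enumerated weightings. Let $\mathcal T$ be the transformation computed for that weighting.

For any rigid transformation, moving all points to their centers changes $\sqrt{\mathrm{cost}(\cdot,F^\circ)}$ by at most $2\epsilon^2\sqrt{|F^\circ|}$, by Minkowski's inequality. Hence
$$\sqrt{\mathrm{cost}(\mathcal T,F^\circ)}\le\sqrt{\mathrm{cost}(\mathcal T^*,F^\circ)}+4\epsilon^2\sqrt{|F^\circ|}.$$
Since $\mathrm{cost}(\mathcal T^*,F^\circ)\le|F^\circ|$, squaring gives $\mathrm{cost}(\mathcal T,F^\circ)\le\kappa$. In particular, the edges that are longer than $1$ under $\mathcal T$ carry at most $\kappa$ units. Remove them, and scale the flow down to the next multiple of $\omega$. The result is feasible in step 3 and has the stated properties, so the cheapest feasible flow of the same value has them too. ∎

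**Merging.** The *signature* of a flow at a node $S$ is
$$\mathrm{sig}_S(F)=\{(i,y,x):\ (y,x)\in\mu_i(F)\text{ and }S\text{ inherits }(i,x)\}.$$
Partial solutions on the two children of $S$ are *compatible* if their values sum to at most $M$ and
$$\big|\,\|y-y'\|-\|x-x'\|\,\big|\le10\cdot2^i \tag{3}$$
whenever $(i,y,x)$ lies in the first signature and $(i,y',x')$ lies in the second.

**Lemma 4.** *The union of two compatible partial solutions is a partial solution on $S$. Its signature is the union of the two signatures, restricted to the portals inherited by $S$.*

*Proof.* The second statement holds because each child inherits all the portals that $S$ does.

For the first, take edges $(a,b)$ and $(a',b')$ with $b\in S_1$ and $b'\in S_2$, and put $u=\|b-b'\|>g$. Choose $i$ with $u/K<2^i\le2u/K$. Then $i\ge0$ and $\gamma\Delta_S/K\le2^i\le\Delta_S$. The points $b$ and $b'$ lie on opposite sides of the cutting sphere, so both are within $u\le K2^i$ of it. Thus $(i,\pi_i(b))$ and $(i,\pi_i(b'))$ belong to $\Pi_S$, and (3) applies to the matches of the two edges.

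By (1), $\|\mathcal T(b)-\pi_i(a)\|\le3\cdot2^i$ and $\|b-\pi_i(b)\|\le2\cdot2^i$, and likewise for the other edge. Therefore
$$\big|\,\|\mathcal T(b)-\mathcal T(b')\|-u\,\big|\le20\cdot2^i\le\epsilon u,$$
so the union is $\epsilon$-rigid. Also $\|\mathcal T(b)-\mathcal T(b')\|>2$, which forces $a\ne a'$. The two flows thus use disjoint parts of $A$, and their sum respects the weights. ∎

> **Algorithm 1: Nearly Rigid Alignment**
>
> Let $L_0=\epsilon\delta_{\min}/2$. Run Steps 1–4 for each unit of length $L=2^jL_0\le4\Delta/\sqrt\epsilon$, $j\ge0$.
>
> 1. Build the nets and the tree of Lemma 2.
> 2. Generate the partial solutions on each leaf.
> 3. From the leaves upward, form all unions of compatible partial solutions. At every node, keep only a cheapest solution for each combination of signature and value.
> 4. If $L=L_0$, change each solution at the root by moving every $\mathcal T(b)$ onto the point of $A$ with which $b$ shares flow.
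>
> Among all root solutions with $|F|\ge(1-8\epsilon)M$, return one that minimizes $\mathrm{cost}(\mathcal T,F)/|F|$ in the original units.

In the unit $L_0$, distinct points of a pattern are at least $2/\epsilon$ apart. So the partner in Step 4 is unique, and that step produces a $2\epsilon$-rigid map of cost zero.

**Theorem 1.** *With probability at least $2/3$, Algorithm 1 returns a $(1+80\epsilon,\,8\epsilon)$-alignment.*

*Proof.* Since $\mathrm{OPT}\le4\Delta^2$, the algorithm tries the least $L=2^jL_0$ with $\mathrm{OPT}\le\epsilon L^2$. In this unit, $\mathrm{OPT}\le\epsilon$, and either $\mathrm{OPT}>\epsilon/4$ or $L=L_0$.

Take an optimal rigid $\mathcal T^*$ and its flow. The edges longer than $1$ carry at most $\epsilon M$ units. By Lemma 2(b) and Markov's inequality, with probability at least $2/3$ the deleted points carry at most $3\epsilon M$ units. Assume this, and remove both kinds of edges. The remaining flow $F^*$ has value at least $(1-4\epsilon)M$. Let $F^*_S$ be its restriction to a node $S$. For a leaf $P$, let $\kappa_P$ be the quantity of Lemma 3 for $F_P^*$.

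We claim that each node $S$ keeps a partial solution with $\mathrm{sig}_S(F)\subseteq\mathrm{sig}_S(F_S^*)$ and
$$\mathrm{cost}(\mathcal T,F)\le\sum_P\kappa_P,\qquad \sum_P\big((1-\epsilon)|F_P^*|-\kappa_P-\omega\big)\le|F|\le|F_S^*|,$$
where $P$ runs over the leaves in the subtree of $S$. These properties survive replacement by a cheaper solution with the same signature and value. For leaves, the claim follows from Lemma 3.

At an internal node, every $(y,x)\in\mu_i(F^*)$ satisfies $\|y-\mathcal T^*(x)\|\le5\cdot2^i$, by (1). As $\mathcal T^*$ is rigid, any two such matches satisfy (3). The solutions given by the claim at the two children are therefore compatible, and Lemma 4 completes the induction.

At the root, the cost is at most $(\mathrm{OPT}+9\epsilon^2)M$, and
$$|F|\ge\big((1-\epsilon)(1-4\epsilon)-(\epsilon+9\epsilon^2)-\epsilon\big)M\ge(1-8\epsilon)M.$$
If $L=L_0$, Step 4 reduces the cost to zero. Otherwise $9\epsilon^2\le36\epsilon\,\mathrm{OPT}$, so
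$$\frac{\mathrm{cost}(\mathcal T,F)}{|F|}\le\frac{1+36\epsilon}{1-8\epsilon}\,\mathrm{OPT}\le(1+80\epsilon)\,\mathrm{OPT}.\qquad∎$$

## 3 The Time Complexity

There are $O(1+\log\Phi)$ units of length, and as many net levels for each. Steps 1 and 4 take polynomial time per tree and per solution, respectively. We consider the other two steps.

**Step 2.** Once one first coordinate of $E$ is fixed, homogeneity leaves $O(1)$ candidate pairs. So each leaf has $O(n)$ sets $E$. The sets $A_E$ and $S$ have diameter $O(1)$, and the Gonzalez centers are more than $\epsilon^2$ apart. Hence $k=O(1)$, and there are $O(1)$ weightings. The step thus solves polynomially many Procrustes and minimum cost flow problems.

**Step 3.** There are $O(n)$ possible values, so it remains to count signatures.

**Lemma 5.** *The partial solutions on a node $S$ have at most $n\,2^{O((\log n)^{\rho-1})}$ distinct signatures.*

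*Proof.* Let $h\ge0$ be least with $2^h\ge\Delta_S$. The set $\pi_h(S)$ has $O(1)$ points. In any partial solution, the points of $A$ that carry flow have diameter at most $2\Delta_S+2\le4\cdot2^h$. After one of their images under $\pi_h$ is fixed, $O(1)$ candidates remain for the others. Hence there are $O(n)$ possibilities for $\mu_h(F)$. This set determines the signature at all levels $i\ge h$.

Let $Q$ be the set of inherited portals $(i,x)$ with $i<h$ and $x\in\pi_i(S)$. By Lemma 2(a), $|Q|=O((\log n)^{\rho-1})$. If $(i,x)\in Q$ and $i+1<h$, the definition of a portal shows that $(i+1,x')\in Q$, where $x'$ is the parent of $x$. We can therefore specify the matches of the portals in $Q$ from the top level down, always knowing those of the parent.

If the parent $x'$ has no match, neither does $x$. Otherwise, fix a match $(y',x')$, coming from an edge $(a',b')$. A match $(y,x)$ comes from an edge $(a,b)$ with $\|b-b'\|\le8\cdot2^i$. Then $\|a-a'\|\le18\cdot2^i$, and so $\|y-y'\|\le24\cdot2^i$. This leaves $O(1)$ candidates for $y$, and hence $O(1)$ possibilities for the set of matches of $x$. The total count is $O(n)\cdot2^{O(|Q|)}$. ∎

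Each merge examines all pairs of kept solutions. Running Algorithm 1 with $\epsilon/80$ in place of $\epsilon$ gives the following.

**Theorem 2.** *Fix $C\ge1$, $\rho>1$, and $0<\epsilon<1$. For $(C,\rho)$-homogeneous patterns in $\mathbb R^d$, a $(1+\epsilon,\epsilon)$-alignment can be computed with probability at least $2/3$ in time*
$$2^{O((\log n)^{\rho-1})}\cdot\mathrm{poly}(n,d,\log\Phi).$$
*The time is polynomial for $\rho\le2$. For $\rho<2$, the degree of the polynomial does not depend on $\epsilon$.*

The mass left out is a fraction of $M$ rather than of $W_B$, so the theorem also applies to patterns that overlap very little. With unit weights, we can try every integer $M$ and keep the largest output of cost zero.

**Corollary 1.** *If some $k$ points of $B$ are congruent to a subset of $A$, then in the same time and with the same probability one can find an $\epsilon$-rigid injection of at least $(1-\epsilon)k$ points of $B$ into $A$.*

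## 4 The Lower Bounds

We use ETH in the form that 3SAT with $s$ clauses has no $2^{o(s)}$-time algorithm (Impagliazzo, Paturi, and Zane 2001). For randomized algorithms we use its randomized version.

**Theorem 3.** *For every rational $\rho>1$ there are constants $C$ and $\epsilon_0>0$ such that the following hold for every constant $c\ge1$, even with unit weights and $|A|=|B|=M=n$.*

*(i) Let $1\le\alpha<\rho-1$. Under ETH, no algorithm finds a $(c,\epsilon_0)$-alignment of $(C,\rho)$-homogeneous patterns in time $2^{O((\log n)^\alpha)}$ times a polynomial in the input length.*

*(ii) Finding a $(c,\epsilon_0)$-alignment is NP-hard in each of these cases:*

- *(a) the patterns are $(C,\rho)$-homogeneous and $|F|=M$ is required;*
- *(b) the patterns are $(C,\rho)$-homogeneous and $\mathcal T$ must be rigid;*
- *(c) the patterns are arbitrary.*

We start from the following known result.

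**Claim 1.** *There are constants $0<\delta<1$ and $\kappa_0$ such that, for every $\eta>0$, a 3SAT formula of size $s$ can be reduced in polynomial time to a system of $N=s^{1+o(1)}$ linear equations over $\mathbb F_2$ with these properties.*

- *Each equation has three distinct variables, with zero coefficients allowed, and each variable occurs in at most $\kappa_0$ equations.*
- *If the formula is satisfiable, some assignment violates at most $\eta N$ equations.*
- *Otherwise, every assignment violates at least $\delta N$ equations.*

Moshkovitz and Raz (2010) prove this without the bound on occurrences. That bound follows from the expander replacement of Papadimitriou and Yannakakis (1991), which preserves the minimum number of violated equations and multiplies the size by a constant. An equation with two variables is padded with a fresh third one.

**Layouts.** A *layout* consists of sites $j=1,\dots,N\Lambda$ with integer position vectors $p_j$, together with a set of links. Each site belongs to an equation $e(j)$, and each equation has $\Lambda$ sites. A link $(j,j',v)$ joins two different sites whose equations both contain the variable $v$. We require that

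- each site is in at most $\kappa_1=O(1)$ links;
- for each variable $v$ of an equation, the sites of that equation are connected among themselves by $v$-links;
- any two equations containing $v$ are joined by a $v$-link.

The *line layout* has $\Lambda=1$ and $p_j=j$. The *point layout* has $\Lambda=1$ and $p_j=0$. A third layout is constructed in the Appendix.

**Lemma 6.** *In polynomial time one can construct a* routed layout *with $\Lambda=O(N^{1/(\rho-1)}\log N)$. Its linked sites are at distance $O(1)$, its positions form an $(O(1),\rho)$-homogeneous set, and at most three sites share a position.*

We choose a layout and a number $H$ according to the part of the theorem.

| Part | Layout | $H$ |
|---|---|---|
| (i) | routed | $\Lambda$ |
| (ii)(a) | routed | $1$ |
| (ii)(b) | line | $1$ |
| (ii)(c) | point | $1$ |

**The gadget.** For each site $j$ and $r=1,2,3$, reserve a set $I(j,r)$ of $2^r\kappa_1$ coordinates for the $r$-th variable of $e(j)$. For each link $(j,j',v)$, the two sets belonging to $v$ share one coordinate, used by that link alone. All other coordinates are private to their set, and every set has at least one private coordinate.

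Let $u\in\mathbb F_2^3$ be an assignment to the variables of $e(j)$. The *core* $x(j,u)$ is the vector $p_j$ followed by the value $(-1)^{u_r}$ on $I(j,r)$, for $r=1,2,3$, and by $0$ elsewhere. The cores are distinct integer points, and for $j\ne j'$,
$$\|x(j,u)-x(j,u')\|^2=4\kappa_1\sum_{r:\,u_r\ne u'_r}2^r, \tag{4}$$
$$\|x(j,u)-x(j',u')\|^2=\|p_j-p_{j'}\|^2+28\kappa_1-2\sum_{\text{links }(j,j',v)}(-1)^{u(v)+u'(v)}. \tag{5}$$

Let $D=\mathrm{poly}(N)$ be an integer that exceeds the diameter of the cores by at least $1$. Put
$$\theta_j=\frac{4^{-j}}{100D},\qquad\theta=\theta_{N\Lambda},\qquad\sigma=\frac{\theta}{1100D}.$$
The gadget $G$ consists of the two points $(x(j,u),0)$ and $(x(j,u),\theta_j)$ over every core. Their distance $\theta_j$ identifies the site, since all other distances in $G$ are at least $1$.

**The patterns.** Take the orthogonal product
$$Z=G\times\sigma G\times\dots\times\sigma^HG,$$
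and put $n=2|Z|$ and $\tau=\sigma^{H+1}/n$. At each *level* $k=1,\dots,H+1$, a point of $Z$ has an entry $g_k\in G$ over some core $x(j_k,u_k)$.

The last level *selects* the level $k=1+(j_{H+1}\bmod H)$. Let $\chi\in\{0,1\}$ be the value at $u_k$ of the left side of the equation $e(j_k)$. Let $\chi'\in\{0,1\}$ be $\chi$ plus the right side of that equation, modulo $2$. We add one more coordinate and place two *twins* over each point of $Z$. In $B$ they are at heights $0$ and $(1+\chi)\tau$. In $A$ they are at heights $0$ and $(1+\chi')\tau$.

**Lemma 7.** *For the routed and line layouts, $A$ and $B$ are $(C,\rho)$-homogeneous, with $C$ depending only on $\rho$.*

The proof is in the Appendix.

**Lemma 8.** *If an assignment $z$ violates at most $\eta N$ equations, then $\mathrm{OPT}\le\eta\tau^2$.*

*Proof.* At every level, multiply each coordinate belonging to a variable $v$ by $(-1)^{z(v)}$. This isometry sends $x(j,u)$ to $x(j,u+z)$, so it permutes $Z$ and preserves the selected level. A pair of twins of $B$ lands exactly on a pair of twins of $A$ unless $z$ violates the selected equation. That happens for at most an $\eta$ fraction of the pairs, and each such pair costs $\tau^2$. ∎

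In the routed and point layouts, cores at the same site or at linked sites are within a constant distance $R_0$. Set
$$\epsilon_0=\min\Big\{\frac{\delta}{200},\frac1{4R_0^2}\Big\},\qquad\eta=\frac{\delta}{20000\,c}.$$

**Lemma 9.** *Suppose that every assignment violates at least $\delta N$ equations. Let $|F|\ge(1-\epsilon_0)n$ and let $\mathcal T$ be $\epsilon_0$-rigid on $B_F$, with the additional requirement of the theorem in cases (a) and (b). Then $\mathrm{cost}(\mathcal T,F)>c\eta\tau^2n$.*

*Proof.* Suppose not. For $b\in B_F$, let $\phi(b)\in A$ be the endpoint of a shortest edge at $b$. Call $b$ *placed* if this edge has length at most $\sigma^{H+1}$, and *tight* if it has length at most $\tau/10$. Tight points are placed. The fraction $\beta$ of points of $B$ that are not tight satisfies
$$\beta\le\epsilon_0+100c\eta\le\delta/100. \tag{6}$$
In case (a) every point is placed, because a single unplaced point would cost more than $n^2\tau^2$.

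*Levels are preserved.* If two points of a pattern first differ at level $k$, with entries $g$ and $g'$, their distance divided by $\sigma^{k-1}$ lies between $\|g-g'\|$ and $\|g-g'\|+4D\sigma$. Let $b,b'$ be two such placed points. Then $\|\phi(b)-\phi(b')\|/\sigma^{k-1}$ lies in $[\theta/2,2D]$. This ratio would be at least $\theta/\sigma>2D$ if the images differed at an earlier level. It would be at most $4D\sigma<\theta/2$ if they agreed through level $k$. So the images also first differ at level $k$, and their entries $\hat g,\hat g'$ satisfy
$$\big|\,\|\hat g-\hat g'\|-\|g-g'\|\,\big|\le\epsilon_0\|g-g'\|+\theta/100. \tag{7}$$
Here the offsets and the deeper levels contribute at most $11D\sigma=\theta/100$. In case (b), (7) holds with $0$ in place of $\epsilon_0$.

*Decoding one gadget.* Fix a prefix $w=(g_1,\dots,g_{k-1})$. Call a site *alive* below $w$ if each of its 16 points of $G$ extends $w$ to a prefix of some placed point, and *dead* otherwise.

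Let $j$ be alive, and apply (7) to the two points over a core $x(j,u)$. The distance $\|\hat g-\hat g'\|$ is within $0.11\theta_j$ of $\theta_j$, so it equals $\theta_j$. Hence there is one $\hat u$ such that every placed point with prefix $w$ and next core $x(j,u)$ has an image whose core at level $k$ is $x(j,\hat u)$.

Now take two cores of alive sites at distance $R\ge1$, and let $\hat R$ be the distance of their image cores. By (7), $|\hat R-R|\le\epsilon_0R+1/(100D)$, and therefore
$$|\hat R^2-R^2|\le3\epsilon_0R^2+0.03 .$$
For equal or linked sites, the right side is less than $1$. This follows from the choice of $\epsilon_0$, except in case (b), where the first term is absent. Both squares are integers, so $\hat R=R$.

By (4), it follows that $\hat u=u+z_j$ for some $z_j\in\mathbb F_2^3$ independent of $u$. By (5) with $u=u'=0$, we have $z_j(v)=z_{j'}(v)$ for every link $(j,j',v)$ between alive sites. On the equations with no dead site, the vectors $z_j$ are thus restrictions of a single assignment. So at least $\delta N$ equations either have a dead site or are violated by $z_j$ at all their sites. For a uniformly random site $j$, this gives
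$$\Lambda\Pr[j\text{ is dead}]+\Pr[j\text{ is alive and }z_j\text{ violates }e(j)]\ge\delta. \tag{8}$$

*Summing over the levels.* Choose $b\in B$ uniformly at random, and judge each of its sites $j_k$ below its own prefix. Let $\mathcal D_k$ be the event that $j_k$ is its first dead site, and put $p=\sum_{k=1}^{H+1}\Pr[\mathcal D_k]$. Given $\mathcal D_k$, the point is unplaced with probability at least $1/16$. Hence $p\le16\beta$. In case (a), $p=0$.

Let $\mathcal V_k$ be the event that $j_1,\dots,j_k$ are alive and $z_{j_k}$ violates $e(j_k)$. By (8),
$$\Lambda\Pr[\mathcal D_k]+\Pr[\mathcal V_k]\ge\delta(1-p).$$
Since $H$ divides $N\Lambda$, the selected level $k^*$ is uniform on $\{1,\dots,H\}$. It is also independent of the first $H$ levels. Averaging over $k$ gives
$$\Pr[\mathcal V_{k^*}]\ge\delta(1-p)-\frac{\Lambda}{H}\,p. \tag{9}$$

Suppose that all $H+1$ sites of $b$ are alive and that $b$ and its twin are tight. The distance between their images is within $0.4\tau$ of $(1+\chi)\tau$. So the images are twins in $A$ at exactly that distance. They select the same level $k^*$, where their core is $x(j_{k^*},u_{k^*}+z_{j_{k^*}})$. By the definition of $\chi'$, the vector $z_{j_{k^*}}$ then satisfies its equation. It follows that $\Pr[\mathcal V_{k^*}]\le p+2\beta$.

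In every case, $\Lambda=H$ or $p=0$. So (9) gives $\delta\le3p+2\beta\le50\beta$, which contradicts (6). ∎

*Proof of Theorem 3.* By Lemmas 8 and 9, a $(c,\epsilon_0)$-alignment has cost at most $c\eta\tau^2n$ exactly when the formula is satisfiable. Lemma 7 gives the required homogeneity. The instance has $n=2(16N\Lambda)^{H+1}$ points on each side, and its dimension and coordinate lengths are polynomial in $N$. For $H=1$ the reduction takes polynomial time, which proves (ii).

For $H=\Lambda$ we have $\log n\le s^{1/(\rho-1)+o(1)}$. An algorithm as in (i) would therefore decide the formula in time $2^{s^{\alpha/(\rho-1)+o(1)}}=2^{o(s)}$. ∎

## 5 Conclusion

Once slight distortion and a few outliers are allowed, low intrinsic dimension gives a multiplicative approximation scheme for geometric alignment in any ambient dimension. Under ETH, its exponent $\rho-1$ is optimal, and the boundary of polynomial time lies at $\rho=2$. The scheme outputs a piecewise rigid map and does not estimate the number $\mathrm{OPT}$ itself. Its dependence on $\epsilon$ is large, and finding a practical variant remains open.

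## Appendix

*Proof of Proposition 1.* Let $r=\epsilon^{1/(2\rho+2)}$. Take a maximal subset of $S$ with pairwise distances greater than $rs$. It has $k\le Cr^{-\rho}$ points. Translate one of these points, and its image, to the origin. Let $X$ and $X'$ have the points and their images as columns. Their Gram matrices $\Gamma$ and $\Gamma'$ differ by $O(\epsilon s^2)$ in each entry. Write $\|\cdot\|_*$ for the trace norm. The Procrustes formula and the inequality $\|\Gamma^{1/2}-\Gamma'^{1/2}\|_F^2\le\|\Gamma-\Gamma'\|_*$ of Powers and Størmer (1970) give
$$\min_{U\text{ orthogonal}}\|X'-UX\|_F^2=\operatorname{tr}\Gamma+\operatorname{tr}\Gamma'-2\|\Gamma'^{1/2}\Gamma^{1/2}\|_*\le\|\Gamma^{1/2}-\Gamma'^{1/2}\|_F^2=O(k^2\epsilon s^2).$$
Every point of $S$ is within $rs$ of the subset, so the error on $S$ is $O(k\sqrt\epsilon+r)s=O_{C,\rho}(r)s$. ∎

*Proof of Lemma 6.* Create one *wire* for each pair of an equation and one of its variables. Give the wires distinct starting addresses and distinct ending addresses in $\{0,1\}^h$, where $h=\log N+O(1)$. Choose them so that the starting addresses of one equation differ only in the lowest $O(1)$ bits, and likewise for the ending addresses of one variable.

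By the theorem of Beneš (1965), the wires can be moved to their ending addresses in $2h-1$ rounds. Each round has one designated bit, which every wire keeps or flips, and the addresses remain distinct. Such a routing can be found in polynomial time.

Put $\ell_i=2^{\lceil i/(\rho-1)\rceil}$, and place the address $\xi$ at $(\ell_1\xi_1,\dots,\ell_h\xi_h)$. Let $Y$ be the set of these locations. Points of $Y$ within distance $R$ agree on all bits with $\ell_i>R$. For a small constant $c_0$, points that agree on all bits with $\ell_i>c_0r$ are within distance $r$. There are at most $(\rho-1)\log(R/r)+O(1)$ bits between these thresholds, so $Y$ is $(O(1),\rho-1)$-homogeneous.

Let each round last $\ell_h$ time steps. A wire that flips its bit moves to its new location at unit speed and then waits. Each wire has one site at each integer time, whose position is the pair (time, location). Thus $\Lambda=3((2h-1)\ell_h+1)$.

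Link consecutive sites of a wire, and also the three starting sites of an equation, for all three variables of that equation. Join the ending sites of each variable $v$ pairwise by $v$-links. This gives a layout whose links have length $O(1)$.

At any fixed time, the locations lie in three translates of $Y$, and each translate is used injectively. So at most three sites share a position. Finally, consider positions with diameter at most $R$ and pairwise distances greater than $r$. Divide their times into $O(R/r)$ intervals of length $r/6$, and slide each site along its wire to the first integer time in its interval. It moves by less than $r/4$. Each interval therefore contains $O((R/r)^{\rho-1})$ of the positions, and the total is $O((R/r)^\rho)$. ∎

*Proof of Lemma 7.* Every core is within $r_0=\sqrt{14\kappa_1}$ of the position of its site. Consider at least two cores with diameter at most $R$ and pairwise distances greater than $r$. If $r\ge4r_0$, their positions are more than $r/2$ apart. If $r<4r_0$, then $R\ge1$, and they occupy $O(R^\rho)$ integer positions with at most 24 cores each. In both cases there are $O((R/r)^\rho)$ of them. The gadget $G$ is the union of two copies of the cores, each distorted by a factor of at most $2$. So $G$ is $(C_1,\rho)$-homogeneous for a constant $C_1$.

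Now let $Y\subseteq Z$ have at least two points, diameter at most $R$, and pairwise distances greater than $r$. Let $k$ be the first level at which its points differ, and let $k'$ be the least level such that the prefixes through $k'$ distinguish all of them. Points of $Y$ that agree before level $k'$ are more than $r/2$ apart in that factor alone.

If $k=k'$, this gives $|Y|\le C_1(2R/r)^\rho$. Otherwise we count level by level, using $|G|\le\sigma^{-\rho}$ for the levels in between:
$$|Y|\le C_1\Big(\frac{2R}{\sigma^{k-1}\theta}\Big)^{\rho}\cdot\sigma^{-\rho(k'-k-1)}\cdot C_1\Big(\frac{2\sigma^{k'-1}D}{r}\Big)^{\rho}=C_1^2\Big(\frac{4D\sigma}{\theta}\cdot\frac Rr\Big)^\rho\le C_1^2\Big(\frac Rr\Big)^\rho .$$
Each of $A$ and $B$ lies in three translates of $Z$, which proves the lemma. ∎

## References

Allair, C., and Vigneron, A. 2020. Pattern matching in doubling spaces. arXiv:2012.10919.

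Arora, S. 1998. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45(5).

Assouad, P. 1983. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111.

Beneš, V. E. 1965. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press.

Cabello, S.; Giannopoulos, P.; Knauer, C.; and Rote, G. 2008. Matching point sets with respect to the Earth Mover's Distance. *Comput. Geom.* 39(2).

Cai, J.-Y.; Fürer, M.; and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12(4).

Cohen, S., and Guibas, L. 1999. The Earth Mover's Distance under transformation sets. In *ICCV*.

Ding, H.; Liu, W.; and Ye, M. 2022. A data-dependent approach for high dimensional (robust) Wasserstein alignment. arXiv:2209.02905.

Ding, H., and Xu, J. 2017. FPTAS for minimizing the Earth Mover's Distance under rigid transformations and related problems. *Algorithmica* 78(3).

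Ding, H., and Ye, M. 2019. On geometric alignment in low doubling dimension. In *AAAI*. arXiv:1811.07455.

Gonzalez, T. F. 1985. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38.

Grave, E.; Joulin, A.; and Berthet, Q. 2019. Unsupervised alignment of embeddings with Wasserstein Procrustes. In *AISTATS*.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63(4).

Klein, O., and Veltkamp, R. C. 2005. Approximation algorithms for computing the Earth Mover's Distance under transformations. In *ISAAC*.

Liu, Y.; Ding, H.; Chen, D.; and Xu, J. 2017. Novel geometric approach for global alignment of PPI networks. In *AAAI*.

Mendel, M., and Naor, A. 2007. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.* 9(2).

Moshkovitz, D., and Raz, R. 2010. Two-query PCP with subconstant error. *J. ACM* 57(5).

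OpenAI. 2026. A doubling Hilbert subset with no finite-dimensional bi-Lipschitz embedding. Preprint, github.com/openai/math.

Papadimitriou, C. H., and Yannakakis, M. 1991. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43(3).

Powers, R. T., and Størmer, E. 1970. Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16.

Schönemann, P. H. 1966. A generalized solution of the orthogonal Procrustes problem. *Psychometrika* 31(1).

Sidiropoulos, A.; Singhal, K.; and Sridhar, V. 2018. Fractal dimension and lower bounds for geometric problems. In *SoCG*. arXiv:1712.04595.

Talwar, K. 2004. Bypassing the embedding: algorithms for low dimensional metrics. In *STOC*.

Zhang, M.; Liu, Y.; Luan, H.; and Sun, M. 2017. Earth Mover's Distance minimization for unsupervised bilingual lexicon induction. In *EMNLP*.
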